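\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{example}[theorem]{Example}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Raise}{\textnormal{\textsc{Raise}}}
\newcommand{\Lower}{\textnormal{\textsc{Lower}}}
\newcommand{\Exchange}{\textnormal{\textsc{Exchange}}}

\title{Approximately EFX and fPO Allocations for\\ Personalized Bivalued Chores}
\author{Claude}
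\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study indivisible chores with additive costs, where every chore costs agent $i$ either $1$ or $k_i>1$.
When all agents have the same ratio $k$, Lin, Wu and Zhou (2025) find a $(2-1/k)$-EFX allocation that is supported by a market equilibrium, and hence is fractionally Pareto optimal (fPO).
We ask how much of this guarantee survives when the ratios differ, and show that there is always an fPO allocation that is $(2-1/k_i)$-EFX for every agent $i$.
Our algorithm takes polynomial time when the number of distinct ratios is constant.
For arbitrary ratios and fixed $\varepsilon>0$, it gives a $(2+\varepsilon)$-EFX and fPO allocation in quasi-polynomial time.
We also prove that $2$ is the best constant compatible with fPO in this setting: for every integer $k\geq 3$, there are instances with all ratios arbitrarily close to $k$ in which no fPO allocation is better than $(2-2/k)$-EFX.
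\end{abstract}

\section{Introduction}

In the fair allocation of chores, a set $M$ of $m$ indivisible tasks has to be divided among a set $N$ of $n$ agents, who may disagree about how costly each task is.
We assume that costs are additive and positive, and look for allocations that are both fair and efficient.

Since envy cannot always be avoided, fairness is usually measured by two relaxations of envy-freeness.
Envy-freeness up to one item (EF1) asks that an agent stop envying once a suitable chore is removed from her bundle.
Envy-freeness up to any item (EFX) asks the same for every choice of the removed chore, and $\beta$-EFX allows the comparison to be off by a factor of $\beta$.
The standard efficiency requirement is Pareto optimality (PO).
Allocations supported by a market equilibrium satisfy the stronger requirement of fractional Pareto optimality (fPO), which also excludes improvements that split chores or assign them by lottery.

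Mahara~\cite{Mahara} proves that EF1 and fPO can always be achieved together.
For EFX the situation is different.
He and Tao~\cite{HT} give instances with three cost values and no EFX allocation, as well as instances with two cost values in which no EFX allocation is PO.
Garg and Murhekar~\cite{GM} show that $2$-EFX allocations always exist, but their allocations carry no efficiency guarantee in general.

Constant approximations of EFX are known to be compatible with efficiency for bi-valued instances, in which all costs lie in $\{1,k\}$.
Garg et al.~\cite{GMQ25} obtain the ratio $3$, and Lin, Wu and Zhou~\cite{LWZ} improve it to $2-1/k$.
The latter algorithm lets an envious agent trade her costly chore for the whole bundle that she envies.
The trade preserves the equilibrium because both agents regard one hard chore as worth exactly $k$ easy ones.
If they disagree about this ratio, however slightly, the trade can destroy fPO (see Example~\ref{ex:swap}).
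This leads to the following question.
\begin{quote}
\emph{If every agent $i$ has her own ratio $k_i$, what is the best approximation of EFX that is compatible with fPO?}
\end{quote}
Such instances are called personalized bi-valued, and we refer to them as $\{1,k_i\}$-instances.
To our knowledge, for general $\{1,k_i\}$-instances no constant approximation was known to be compatible even with PO.

\subsection{Our Results and Techniques}

We show that the best constant is exactly $2$.
Our first result gives every agent the guarantee of~\cite{LWZ} for her own ratio, whatever the ratios of the others are.

\medskip\noindent
{\bf Result 1} (Theorem~\ref{thm:main} and Corollary~\ref{cor:quasi}){\bf .}
{\em Every $\{1,k_i\}$-instance has an fPO allocation that is $(2-1/k_i)$-EFX for every agent $i$.
It can be computed in polynomial time if the number of distinct ratios is constant.
For arbitrary ratios and fixed $\varepsilon>0$, a $(2+\varepsilon)$-EFX and fPO allocation can be computed in quasi-polynomial time.}
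\medskip

We work in the Fisher market, using the transfers along alternating paths and the payment updates of~\cite{BKV,EPS,GMQ22,WZZ}.
From~\cite{LWZ} we take two observations: nearly equal earnings suffice when everyone earns at least one high payment, and otherwise an agent can strongly envy only bundles that are entirely easy for her.
The algorithm of~\cite{LWZ} then repairs the allocation at fixed payments, whereas ours keeps changing the payments.

The analysis combines two measures of progress.
Steps that balance the earnings \emph{increase} the product of the agents' costs.
This choice is suggested by Bogomolnaia et al.~\cite{BMSY}, who relate competitive allocations of divisible chores to critical points of that product on the efficient frontier.
Steps that remove strong envy hand a hard chore to an agent who comes early in the order of decreasing ratios, and they may decrease the product.
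The main lemma is a counting argument showing that steps of the first kind never undo the progress made by steps of the second kind.

Our second result shows that the ratio $2-1/k$ is optimal up to an additive $1/k$ as soon as the agents' ratios may be perturbed.

\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:lower}){\bf .}
{\em For every integer $k\geq 3$ and every $\varepsilon>0$, there is a $\{1,k_i\}$-instance with all $k_i\in[k,k+\varepsilon]$ in which no fPO allocation is $\gamma$-EFX for any $\gamma<2-2/k$.}
\medskip

This bound applies to every method that returns an equilibrium.
It makes no claim about PO allocations that are not fPO, or about instances whose ratios are exactly equal.
We also observe that Result~1 fails for every constant if we allow a third cost value, or if the agents of a $\{1,k_i\}$-instance have unequal weights (Proposition~\ref{prop:beyond}).

\subsection{Other Related Work}

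\paragraph{Personalized Bi-valued Chores.}
For these instances, EFX allocations exist for three agents~\cite{KMS}, and exact maximin share allocations exist for any number of agents~\cite{Zhang}.
Instances with two types of chores form a special case.
There, EFX is incompatible with fPO~\cite{ALRS} but compatible with PO~\cite{DDI}.
For personalized bi-valued goods, EFX and PO were recently shown to be compatible~\cite{Goods}.

\paragraph{Exact EFX with Efficiency.}
EFX and fPO allocations of chores exist for three agents with a common ratio~\cite{GMQ23}, for costs in $\{1,2\}$~\cite{LWZ}, and for costs in $\{0,1\}$~\cite{TWYZ}.
The last result extends to weighted agents~\cite{LWZ26}.

\section{Preliminary}

Let $N=[n]=\{1,\dots,n\}$.
Agent $i$ has cost $c_i(e)>0$ for item $e\in M$ and cost $c_i(S)=\sum_{e\in S}c_i(e)$ for a bundle $S\subseteq M$.
We abbreviate $S\setminus\{e\}$ to $S-e$.
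An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$, and agent $i$ \emph{holds} the items of $X_i$.
In a fractional allocation, items may be split and costs are extended linearly.

\begin{definition}[$\beta$-EFX]
An allocation $\bX$ is $\beta$-EFX for agent $i$ if $c_i(X_i-e)\leq\beta\cdot c_i(X_j)$ for all $j\in N$ and $e\in X_i$.
It is $\beta$-EFX if this holds for every agent.
\end{definition}

\begin{definition}[PO and fPO]
An allocation is PO (respectively, fPO) if no allocation (respectively, no fractional allocation) lowers the cost of some agent without raising the cost of another.
\end{definition}

\begin{definition}[$\{1,k_i\}$-Instances]
In a $\{1,k_i\}$-instance, each agent $i$ has a ratio $k_i>1$, and $c_i(e)\in\{1,k_i\}$ for all $e\in M$.
Item $e$ is \emph{easy} for $i$ if $c_i(e)=1$, and \emph{hard} for $i$ otherwise.
\end{definition}

Rescaling one agent's costs affects neither fairness nor efficiency, so this covers all instances in which each agent uses at most two positive values.
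We write $r$ for the number of distinct ratios.

\paragraph{Fisher Market.}
Let $\bp$ assign a payment $p(e)>0$ to each item.
The pair $(\bX,\bp)$ is an \emph{equilibrium} if there are \emph{rates} $a_i>0$ such that
\begin{equation}\label{eq:equilibrium}
p(e)\leq a_i\cdot c_i(e)\quad\text{for all } i\in N \text{ and } e\in M,\quad\text{with equality if } e\in X_i.
\end{equation}
In the usual terminology, each agent holds only items of minimum pain-per-buck.
The \emph{earning} of agent $i$ is $p_i=\sum_{e\in X_i}p(e)=a_i\cdot c_i(X_i)$.

\begin{lemma}\label{lem:welfare}
If $(\bX,\bp)$ is an equilibrium, then $\bX$ is fPO.
\end{lemma}
\begin{proof}
Weight the cost of agent $i$ by $a_i$.
By~\eqref{eq:equilibrium}, every fractional allocation has total weighted cost at least $\sum_e p(e)$, and $\bX$ attains this value.
A Pareto improvement would have a smaller total.
\end{proof}

The next lemma is the constraint that unequal ratios impose.
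It parallels the ordered structure of fPO allocations for two types of chores~\cite{ALRS}.

\begin{lemma}\label{lem:order}
Let $\bX$ be an fPO allocation of a $\{1,k_i\}$-instance in which agent $u$ holds an item that is hard for her.
If an item $e$ is easy for $u$ and is held by $v\neq u$, then $e$ is easy for $v$ and $k_v\geq k_u$.
\end{lemma}
\begin{proof}
Let $u$ take $e$ and give $v$ a $1/k_u$ fraction of her hard item.
The cost of $u$ is unchanged, and the cost of $v$ changes by at most $k_v/k_u-c_v(e)$.
This is negative if $c_v(e)=k_v$ or if $k_v<k_u$.
\end{proof}

\section{\texorpdfstring{$(2-1/k_i)$-EFX and fPO Allocations for $\{1,k_i\}$-Instances}{(2-1/ki)-EFX and fPO Allocations}}

In this section we prove Result~1.
We index the agents so that $k_1\geq k_2\geq\dots\geq k_n$, and assume that $m\geq n$.
The case $m<n$ is treated in the proof of Theorem~\ref{thm:main}.

\subsection{Properties of Ranked Equilibrium}

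Let $q_t=1/k_t$ for $t\in[n]$ and $q_{n+1}=1$, so that $q_1\leq\dots\leq q_n<q_{n+1}$.
All our payments and rates take these values.
We record their indices, which also breaks ties between equal ratios.

\begin{definition}[Ranked Equilibrium]\label{def:ranked}
Give each agent $i$ a \emph{rank} $\rho_i\in\{i,\dots,n+1\}$, and call her \emph{grounded} if $\rho_i=i$.
The rank $\rho(e)$ of an item is the smallest rank of an agent for whom it is easy, or $n+1$ if there is no such agent.
Items of rank $n+1$ are \emph{top} items.
The pair $(\bX,\rho)$ is a \emph{ranked equilibrium} if for every $i\in N$ and $e\in X_i$:
\begin{itemize}
\item if $e$ is easy for $i$, then $\rho(e)=\rho_i$;
\item if $e$ is hard for $i$, then $i$ is grounded and $e$ is a top item.
\end{itemize}
Its payments are $p(e)=q_{\rho(e)}$ and its rates are $a_i=q_{\rho_i}$.
\end{definition}

When we speak of the easy or hard items of an agent, we mean the items she holds that are easy or hard for her.
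An agent with a hard item is a \emph{carrier}.
Two facts follow directly from the definition.
First, the only agent of rank $t$ who can be grounded, and hence the only one who can be a carrier, is agent $t$.
Second, a top item is hard for every agent of rank at most $n$.

\begin{lemma}\label{lem:ranked}
A ranked equilibrium satisfies~\eqref{eq:equilibrium}.
Each easy item of agent $i$ pays $a_i\in[1/k_i,1]$, and each of her hard items pays $1$.
\end{lemma}
\begin{proof}
Since $\rho_i\geq i$, we have $1/k_i\leq a_i\leq 1$.
If $e$ is easy for $i$, then $\rho(e)\leq\rho_i$, so $p(e)\leq a_i$, with equality if $e\in X_i$.
If $e$ is hard for $i$, then $p(e)\leq 1\leq a_ik_i$, and both inequalities are tight if $e\in X_i$.
\end{proof}

Draw an arc $u\to v$ between distinct agents of the same rank if $v$ holds an item that is easy for both.
Let $\Out(j)$ be the set of agents reachable from $j$, and let $\In(i)$ be the set of agents from which $i$ is reachable.
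Each set includes the agent itself, and $j\notin\In(i)$ is equivalent to $\In(i)\cap\Out(j)=\emptyset$.
We use four operations.

\begin{itemize}
\item A \emph{shift from $v$ to $u$} is available if $v\in\Out(u)$ and $v\neq u$.
Fix a simple path from $u$ to $v$.
On each arc, the tail takes from the head an item that is easy for both.
Thus $u$ gains an easy item, $v$ loses one, and all other costs stay the same.
The shift is \emph{improving} if $p_v-a_v>p_u$.

\item $\Raise(i)$ is available if $\rho_i\leq n$ and $\In(i)$ contains no carrier.
It adds $1$ to the ranks of all agents in $\In(i)$.

\item $\Lower(j)$ is available if $\Out(j)$ contains no grounded agent, and no hard item of a carrier is easy for an agent in $\Out(j)$.
It subtracts $1$ from the ranks of all agents in $\Out(j)$.

\item $\Exchange(i,j)$ is available if $|X_i|\geq 2$, $j\notin\In(i)$, and neither $\Raise(i)$ nor $\Lower(j)$ is available.
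It has two parts.

\emph{Release.}
If $\rho_i=n+1$, remove an item $e$ from $i$.
Otherwise $\In(i)$ contains a carrier $v$, called the \emph{donor}.
Remove a hard item $e$ from $v$, and shift from $i$ to $v$ if $v\neq i$.
In both cases $e$ is a top item.

\emph{Absorption.}
If $\Out(j)$ contains a grounded agent $t$, give $e$ to $t$, and shift from $t$ to $j$ if $t\neq j$.
Otherwise some item $e'$, which was a hard item of a carrier before the release, is easy for some $u\in\Out(j)$.
Give $e'$ to $u$, and give $e$ to that carrier if $e'\neq e$.
Then shift from $u$ to $j$ if $u\neq j$.
\end{itemize}

\begin{lemma}\label{lem:operations}
Each operation turns a ranked equilibrium into a ranked equilibrium.
Moreover, $\Exchange(i,j)$ decreases $|X_i|$ by one, increases $|X_j|$ by one, and preserves all other bundle sizes.
Only its donor can cease to be a carrier.
\end{lemma}
\begin{proof}
A shift moves each item between two agents of equal rank for whom it is easy, so it preserves the definition.

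Consider $\Raise(i)$, and let $\pi=\rho_i$.
An item held in $\In(i)$ is easy for its holder and has rank $\pi$.
Every agent of rank $\pi$ for whom it is easy lies in $\In(i)$, so the item and its holder both move to rank $\pi+1$.
Every other item is a top item or has its rank attained by its holder, so its rank does not change.

Consider $\Lower(j)$, and let $\pi=\rho_j$.
The new ranks are admissible because nobody in $\Out(j)$ is grounded.
An item changes rank exactly when it has rank $\pi$ and is easy for someone in $\Out(j)$.
By the availability condition, such an item is easy for its holder, who therefore belongs to $\Out(j)$.
Conversely, every item held in $\Out(j)$ is of this kind.
So these items and their holders move to rank $\pi-1$ together.

In $\Exchange(i,j)$, the release changes no bundle in $\Out(j)$, so the paths needed for the absorption are intact.
Apart from the shifts, a top item is given either to a grounded agent, or to an agent $u$ for whom it is easy and who therefore has rank $n+1$.
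Both assignments satisfy the definition.
The remaining claims follow from the description of the operation.
\end{proof}

\begin{lemma}\label{lem:initial}
A ranked equilibrium with no empty bundle can be computed in polynomial time.
\end{lemma}
\begin{proof}
Set $\rho_i=i$ for all $i$.
Give each item to the first agent for whom it is easy, or to agent $1$ if there is none.
While some bundle is empty, pick an agent $i$ with $|X_i|\geq 2$.
Apply $\Raise(i)$ as long as it is available and $\In(i)$ contains no agent with an empty bundle.
If $\In(i)$ now contains such an agent, shift from $i$ to her.
Otherwise perform the release for $i$, and give the resulting top item to an agent with an empty bundle.
That agent has never been raised, so she is grounded.
Each iteration reduces the number of empty bundles by one.
\end{proof}

Our first measure of progress is the product $\Phi(\bX)=\prod_{i\in N}c_i(X_i)$.
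It does not depend on the ranks, and for fixed ranks it is proportional to $\prod_i p_i$.

\begin{lemma}\label{lem:product}
Consider a ranked equilibrium with no empty bundle.
An improving shift increases $\Phi$ and empties no bundle.
If there is no improving shift, $\Exchange(i,j)$ is available and $p_i>p_j+1$, then $\Exchange(i,j)$ increases $\Phi$.
\end{lemma}
\begin{proof}
For an improving shift from $v$ to $u$ at rate $a$, we have $p_v-a>p_u>0$ and
$(p_v-a)(p_u+a)-p_vp_u=a(p_v-a-p_u)>0$.

Now consider the exchange.
If there is no donor or the donor is $i$, the release multiplies $\Phi$ by $(p_i-1)/p_i$.
If the donor is $v\neq i$, then $p_v\geq p_i-a_i$ because no shift is improving, and the factor is
\[
\frac{p_i-a_i}{p_i}\Big(1-\frac{1-a_i}{p_v}\Big)\geq\frac{p_i-a_i}{p_i}\Big(1-\frac{1-a_i}{p_i-a_i}\Big)=\frac{p_i-1}{p_i}.
\]
The absorption multiplies $\Phi$ by $(p_j+1)/p_j$, unless it uses a grounded agent $t\in\Out(j)$ other than $j$.
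In that case $p_t\leq p_j+a_j$, and the factor is
\[
\frac{p_j+a_j}{p_j}\Big(1+\frac{1-a_j}{p_t}\Big)\geq\frac{p_j+a_j}{p_j}\Big(1+\frac{1-a_j}{p_j+a_j}\Big)=\frac{p_j+1}{p_j}.
\]
Finally, $(p_i-1)(p_j+1)>p_ip_j$ since $p_i>p_j+1$.
\end{proof}

\subsection{The Reallocation Algorithm}

We say that $i$ \emph{strongly envies} $j$ if $c_i(X_i-e)>(2-1/k_i)\cdot c_i(X_j)$ for some $e\in X_i$.

\paragraph{High Level Idea.}
The first three rules of Algorithm~\ref{alg:main} balance the earnings until $p_i\leq\max\{2,p_j+1\}$ for all $i$ and $j$.
If everyone then earns at least $1$, there is no strong envy.
Otherwise an agent $i$ may strongly envy an agent $j$ who earns less than $1$.
All items of $j$ are then easy for $i$, which forces $\rho_j\leq\rho_i$.
Lemma~\ref{lem:order} may forbid $i$ to take these items in return for a hard one.
Instead, the fourth rule frees a top item from a higher rank and gives it to the grounded agent of rank $\rho_j$.
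Since strong envy never points to a higher rank, this rule makes progress in a fixed direction.

\begin{algorithm}[htbp]
\caption{$(2-1/k_i)$-EFX and fPO allocations for $\{1,k_i\}$-instances}\label{alg:main}
\KwIn{A ranked equilibrium $(\bX,\rho)$ with no empty bundle (Lemma~\ref{lem:initial})}
\While{true}{
  \uIf(\tcp*[f]{Rule 1}){there is an improving shift}{
    perform it\;
  }
  \uElseIf(\tcp*[f]{Rule 2}){$\Lower(j)$ is available for some $j$}{
    $\Lower(j)$\;
  }
  \uElseIf(\tcp*[f]{Rule 3}){$p_i>\max\{2,p_j+1\}$ for some $i,j$}{
    apply $\Raise(i)$ as long as it is available and no shift is improving\;
    perform an improving shift if there is one, and $\Exchange(i,j)$ otherwise\;
  }
  \uElseIf(\tcp*[f]{Rule 4}){some $i$ strongly envies some $j$}{
    apply $\Raise(i)$ as long as it is available\;
    $\Exchange(i,j)$\;
  }
  \Else{
    \Return $\bX$\;
  }
}
\end{algorithm}

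All choices in the algorithm are resolved by a fixed order on agents, items and paths.

\begin{example}\label{ex:swap}
Let $k_1=11$ and $k_2=10$.
Items $e_1,e_2,e_3$ are easy for both agents, $f$ is easy only for agent $2$, and $g$ is hard for both.
With $\rho=(1,2)$, the bundles $X_1=\{e_1,e_2,e_3\}$ and $X_2=\{f,g\}$ form a ranked equilibrium with earnings $3/11$ and $11/10$.
Agent $2$ strongly envies agent $1$, since $c_2(X_2-f)=10$ and $c_2(X_1)=3$.
The trade of~\cite{LWZ} gives $g$ to agent $1$ and everything else to agent $2$, which is not fPO by Lemma~\ref{lem:order}.
Rule~4 moves only $g$, and the result is $13/11$-EFX and fPO.
This step lowers $\Phi$ from $33$ to $14$, so the product alone cannot prove termination.
\end{example}

\subsection{Invariants and Analysis of Algorithm}

We first check that the exchanges in Rules~3 and~4 are available.
By Lemmas~\ref{lem:operations} and~\ref{lem:product}, this gives the following invariant by induction on the steps.

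\begin{invariant}[Equilibrium Invariant]\label{inv:equilibrium}
The pair $(\bX,\rho)$ is a ranked equilibrium with no empty bundle.
\end{invariant}

\begin{lemma}\label{lem:rule3}
Rule~3 is well defined and increases $\Phi$.
\end{lemma}
\begin{proof}
Raising does not decrease $p_i$.
As long as $p_j$ is unchanged we have $p_i-a_i\geq p_i-1>p_j$, so $j\notin\In(i)$ whenever no shift is improving.
By induction on the raises, no agent of $\Out(j)$ is raised.
Hence $p_j$ stays the same and $\Lower(j)$ stays unavailable.
If the raises end without an improving shift, then $\Raise(i)$ is unavailable, $j\notin\In(i)$, and $|X_i|\geq2$ because $p_i>2$.
So $\Exchange(i,j)$ is available.
In either case Lemma~\ref{lem:product} applies.
\end{proof}

\begin{lemma}\label{lem:envy}
Suppose that Rule~4 is about to be applied to agents $i$ and $j$, and let $t=\rho_j$. Then:
\begin{enumerate}
\item every agent earns at most $2$, and $p_j<1$;
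\item $t\leq\min\{n,\rho_i\}$;
\item agent $t$ is grounded, belongs to $\Out(j)$, and is not a carrier;
\item $|X_i|\geq 2$ and $j\notin\In(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=2-1/k_i$.
By~\eqref{eq:equilibrium} and Lemma~\ref{lem:ranked}, some $e\in X_i$ satisfies
\begin{equation}\label{eq:envy}
p_i-\frac{1}{k_i}\ \geq\ p_i-a_i\ \geq\ p_i-p(e)\ >\ \beta\cdot a_i\cdot c_i(X_j)\ \geq\ \beta\cdot p_j.
\end{equation}
Rule~3 does not apply.
If $p_j\geq1$, then $p_i-1/k_i\leq p_j+1-1/k_i\leq\beta p_j$, contradicting~\eqref{eq:envy}.
So $p_j<1$, and every earning is at most $\max\{2,p_j+1\}=2$.

Now $p_i-1/k_i\leq\beta$, so~\eqref{eq:envy} gives $a_i\cdot c_i(X_j)<1$.
Since $a_ik_i\geq 1$, every item of $X_j$ is easy for $i$.
Since $p_j<1$, none of them is a top item.
Any $e'\in X_j$ therefore satisfies $t=\rho(e')\leq\min\{n,\rho_i\}$.

As $t\leq n$, no top item is easy for an agent of $\Out(j)$.
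Because $\Lower(j)$ is unavailable, $\Out(j)$ must contain a grounded agent, namely $t$.
If $t=j$, then $p_j<1$ shows that she is not a carrier.
Otherwise $t$ holds an easy item, and $p_t-a_t\leq p_j<1$ since no shift is improving.
Again she has no hard item.

Finally, \eqref{eq:envy} gives $p_i-a_i\geq p_i-p(e)>p_j>0$.
Thus $|X_i|\geq2$, and $j\in\In(i)$ would give an improving shift.
\end{proof}

\begin{lemma}\label{lem:rule4}
In the setting of Lemma~\ref{lem:envy}, let $\tau$ be the largest index with $k_\tau=k_t$.
Rule~4 is well defined, it makes $t$ a carrier, and its donor, if there is one, has index greater than $t$.
Afterwards every agent of rank at most $\tau$ earns at most $2$.
\end{lemma}
\begin{proof}
No agent of rank $t$ is a carrier.
So if $\rho_i=t$, then $\Raise(i)$ is available, and it does not affect $\Out(j)$ because $j\notin\In(i)$.
All other raises involve only ranks above $t$.
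The raises therefore end with $\rho_i>t$ and with $\Out(j)$ unchanged.
Hence $\Exchange(i,j)$ is available, it gives a hard item to $t$, and its donor can only be agent $\rho_i>t$.

An agent whose final rank is at most $\tau$ has kept her rate, because $q_t=\dots=q_\tau$.
The exchange increases no earnings other than those of $j$ and $t$.
Agent $j$ ends with at most $p_j+1<2$.
If $t\neq j$, agent $t$ ends with $p_t-a_t+1\leq p_j+1<2$.
\end{proof}

The applications of Rule~4 divide the execution into \emph{phases}, each consisting of applications of Rules~1--3.
Fix a phase, and let $(\bX^*,\rho^*)$ be the ranked equilibrium at its start.
Let $\tau$ be given by Lemma~\ref{lem:rule4} for the preceding application of Rule~4, with $\tau=0$ in the first phase.
Call agent $u$ \emph{protected} if $\rho^*_u\leq\tau$.
Every protected agent earns at most $2$ in $(\bX^*,\rho^*)$.
Let $W$ be the set of protected agents who are carriers in $\bX^*$.
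Equivalently, $W$ consists of the carriers of $\bX^*$ with index at most $\tau$.

\begin{invariant}[Protection Invariant]\label{inv:protection}
Throughout the phase, $\rho_u\leq\rho^*_u$ for every protected agent $u$, and every agent of $W$ is a carrier.
\end{invariant}

The algorithm does not enforce this invariant explicitly.
The next lemma is the reason it holds.
Call a carrier \emph{free} if she is not in $W$ or has at least two hard items.

\begin{lemma}\label{lem:key}
Suppose that Invariant~\ref{inv:protection} currently holds, no shift is improving, $p_i>2$, and $\In(i)$ contains no free carrier.
Then $\In(i)$ contains no protected agent $u$ with $\rho_u=\rho^*_u$.
\end{lemma}
\begin{proof}
Let $\pi=\rho_i$ and $a=q_\pi$.
Let $U$ be the set of protected agents $u\in\In(i)$ with $\rho^*_u=\pi$, and suppose that $U\neq\emptyset$.
In particular, $\pi\leq\tau\leq n$.
Let $s_u$ and $s^*_u$ be the numbers of easy items of $u$ in $\bX$ and $\bX^*$, respectively.

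Consider any $u\in U$.
She has the same rate in both equilibria.
As she is not a free carrier, she has no more hard items in $\bX$ than in $\bX^*$.
Since she earned at most $2$ at the start of the phase,
\[
p_u\leq 2+a\,(s_u-s^*_u).
\]
On the other hand, $p_u\geq p_i-a>2-a$, because no shift is improving.
Hence $s_u\geq s^*_u$.
If $u=i$, then $p_i>2$ gives $s_u>s^*_u$.

Let $S$ be the set of those easy items of agents in $\In(i)$ that are easy for at least one agent of $U$.
It includes all easy items of the agents in $U$.
If $i\notin U$, then a path from $U$ to $i$ has an arc leaving $U$, so $S$ also includes an item held outside $U$.
Whether or not $i\in U$, we conclude that
\begin{equation}\label{eq:count}
|S|>\sum_{u\in U}s^*_u.
\end{equation}

Now take any $e\in S$, and let $w$ be its holder in $\bX^*$.
Since $e$ is easy for an agent of $U$, we have $\rho^*(e)\leq\pi\leq n$.
Thus $e$ is easy for $w$ and $\rho^*_w=\rho^*(e)\leq\pi$, so $w$ is protected.
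By the invariant,
\[
\pi=\rho(e)\leq\rho_w\leq\rho^*_w\leq\pi .
\]
So $\rho_w=\rho^*_w=\pi$.
Then $w$ either holds $e$ now or has an arc to its current holder, and hence $w\in U$.
Every item of $S$ was therefore an easy item of an agent of $U$ in $\bX^*$, which contradicts~\eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:protection}
Invariant~\ref{inv:protection} holds in every phase.
\end{lemma}
\begin{proof}
It holds at the start of the phase, and shifts and $\Lower$ preserve it.
Before each raise or exchange of Rule~3, we have $p_i>2$ and no shift is improving.

Before a raise, $\In(i)$ contains no carrier.
By Lemma~\ref{lem:key}, every protected $u\in\In(i)$ has $\rho_u<\rho^*_u$, so the raise preserves the invariant.

Before an exchange with donor $v$, this agent is the only carrier in $\In(i)$.
If she were not free, then $v\in W$ and $\rho_v=v=\rho^*_v$, contradicting Lemma~\ref{lem:key}.
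So $v$ is free, and all agents of $W$ remain carriers.
\end{proof}

We now bound the number of phases and the length of each phase.

\begin{lemma}\label{lem:phases}
There are at most $(n^2+1)^r$ phases.
\end{lemma}
\begin{proof}
Let $N_1,\dots,N_r$ be the classes of agents with equal ratio, in order of decreasing ratio.
Associate with a phase the vector whose $c$-th coordinate is $\sum_{u\in W\cap N_c}(n+1-u)$.
Each coordinate is an integer between $0$ and $n^2$.

Suppose that a phase with set $W$ is followed by an application of Rule~4, with $t$ and $\tau$ as in Lemma~\ref{lem:rule4}.
Let $W'$ be the set of the next phase.
Just before this application, all agents of $W$ are carriers and $t$ is not, so $t\notin W$.
By Lemmas~\ref{lem:operations} and~\ref{lem:rule4}, $W'$ contains $t$ and all of $W\cap[\tau]$, except possibly one agent $v>t$.
Hence the coordinates before the class of $t$ do not decrease, and the coordinate of that class increases.
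The vector thus increases lexicographically from each phase to the next.
\end{proof}

\begin{lemma}\label{lem:length}
If each agent's costs can be scaled to integers at most $K$, then a phase has $\mathrm{poly}(m,K)$ steps.
For arbitrary ratios, a phase has $m^{O(r^2)}$ steps.
\end{lemma}
\begin{proof}
With the scaled costs, $1\leq\Phi\leq(mK)^n$.
Each application of Rule~1 or~3 increases $\Phi$ and changes the costs of at most four agents.
The factor of increase is then a quotient of two integers at most $(mK)^4$, so it is at least $1+(mK)^{-4}$.
Rule~2 leaves $\Phi$ unchanged and can be applied at most $n^2$ times in a row.
As $n\leq m$, the first claim follows.

For the second claim, let $x\in(0,1)^r$ list the distinct values $1/k_i$.
Rules~1--3 depend on $x$ only through the signs of affine functions of $x$ with integer coefficients of absolute value at most $m+2$.
The points that agree with $x$ on all such signs form the relative interior of a polytope in $[0,1]^r$.
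By Cramer's rule, each vertex of this polytope has a common denominator at most $r!\,(m+2)^r$.
The average $x'$ of a maximal affinely independent set of vertices lies in the relative interior, and has a common denominator $K=m^{O(r^2)}$.
Started from the same allocation and ranks, Rules~1--3 make the same steps for $x'$ as for $x$.
The first claim, applied to $x'$, bounds their number.
\end{proof}

\begin{theorem}\label{thm:main}
Every $\{1,k_i\}$-instance has an fPO allocation that is $(2-1/k_i)$-EFX for every agent $i$.
If the number $r$ of distinct ratios is constant, such an allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $m\geq n$.
By Lemmas~\ref{lem:phases} and~\ref{lem:length}, Algorithm~\ref{alg:main} stops after $m^{O(r^2)}$ steps, each taking polynomial time.
When it stops, nobody strongly envies anybody.
The output is fPO by Invariant~\ref{inv:equilibrium} and Lemmas~\ref{lem:welfare} and~\ref{lem:ranked}.

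If $m<n$, add $n-m$ items that are hard for everyone, apply Lemma~\ref{lem:initial}, and delete the added items.
Condition~\eqref{eq:equilibrium} still holds and every agent has at most one item, so the allocation is EFX and fPO.
\end{proof}

Whether $(\bX,\rho)$ is a ranked equilibrium depends on the order of the agents, but not on the values of their ratios.
We can therefore round the ratios without any loss of efficiency.

\begin{corollary}\label{cor:quasi}
Let $0<\varepsilon\leq 1$ and $\lambda=\min\{\max_i k_i,\,2m\}$.
For every $\{1,k_i\}$-instance, a $(2+\varepsilon)$-EFX and fPO allocation can be computed in time
$n^{O(\varepsilon^{-1}\log(2\lambda))}\cdot\mathrm{poly}(m,1/\varepsilon)$.
For fixed $\varepsilon$ this is quasi-polynomial, and it is polynomial if the ratios are bounded by a constant.
\end{corollary}
\begin{proof}
Assume $m\geq n$ and let $D=\lceil 2/\varepsilon\rceil$.
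Round $\min\{k_i,2m\}$ up to the nearest number $k'_i$ of the form $2^y(1+z/D)$, with integers $y\geq0$ and $1\leq z\leq D$.
Then $k'_1\geq\dots\geq k'_n$, there are at most $D\lceil\log_2\lambda\rceil$ distinct rounded ratios, and the rounded costs multiplied by $D$ are integers at most $4mD$.
Run Algorithm~\ref{alg:main} on the rounded instance, keeping the order of the agents.
The time bound follows from Lemmas~\ref{lem:phases} and~\ref{lem:length}.
The output is also a ranked equilibrium of the original instance, so it is fPO there.

The output is $2$-EFX for the rounded costs.
If $k_i\leq k'_i$, then $k'_i\leq(1+\varepsilon/2)k_i$, so it is $(2+\varepsilon)$-EFX for agent $i$ with her true costs.
Otherwise $k_i>k'_i\geq 2m$.
Fix $e\in X_i$ and $j\neq i$.
Let $X_i-e$ consist of $s$ items that are easy and $h$ items that are hard for $i$, and let $s'$ and $h'$ be the corresponding numbers for $X_j$.
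From $s+hk'_i\leq 2(s'+h'k'_i)$ and $2s'<k'_i$ we get $h\leq 2h'$.
So the inequality remains true when $k'_i$ is increased to $k_i$.
\end{proof}

\section{Lower Bounds for Approximately EFX and fPO Allocations}

\subsection{Nearly Equal Ratios}

Like He and Tao~\cite{HT}, we use two groups of agents and $n-1$ items that are hard for everyone.
The new ingredient is a chain of agents in each group, whose sets of easy items grow while their ratios decrease.
Lemma~\ref{lem:order} will keep hard items away from the whole chain.

Fix an integer $k\geq 3$ and let $\beta=2-2/k$.

\begin{lemma}\label{lem:sequence}
There are positive integers $s_1=k,s_2,\dots,s_\ell$ such that the numbers $z_b=\lfloor(s_1+\dots+s_b)/b\rfloor$ satisfy $z_\ell\leq k/2$ and
\[
k+s_{b+1}-1\geq\beta\cdot z_b\qquad\text{for all } 1\leq b<\ell.
\]
\end{lemma}
\begin{proof}
As long as $z_b>k/2$, put $s_{b+1}=\min\{k-1,\,2z_b-k\}$, which is a positive integer.
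Note that $z_b\leq k$ throughout.
If $z_b=k$, then $k+s_{b+1}-1=2k-2=\beta z_b$.
If $k/2<z_b<k$, then $k+s_{b+1}-1=2z_b-1\geq\beta z_b$.
In both cases $s_{b+1}\leq z_b-1$, so appending $s_{b+1}$ lowers the average of the sequence by at least $1/(b+1)$.
The harmonic series diverges, so the process stops.
\end{proof}

For example, $k=4$ gives the sequence $4,3,2,2$.

\paragraph{The Instance.}
Let $\sigma=s_1+\dots+s_\ell$, and assume without loss of generality that $\varepsilon\leq 1$.
A \emph{group} has $\ell$ \emph{leaders}, $\sigma$ \emph{followers}, and disjoint sets of items $S_1,\dots,S_\ell$ with $|S_b|=s_b$.
\begin{itemize}
\item Leader $b$ has ratio $\kappa_b$, where $k+\varepsilon\geq\kappa_1>\dots>\kappa_\ell>k$.
The items easy for her are exactly those in $S_1\cup\dots\cup S_b$.
\item Every follower has ratio $k$.
The items easy for her are exactly those in $S_1\cup\dots\cup S_\ell$.
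\end{itemize}
The instance consists of two disjoint groups, so $n=2\ell+2\sigma$, together with $n-1$ \emph{common} items that are hard for everyone.
Thus $m=2\sigma+n-1<2n$.

\begin{theorem}\label{thm:lower}
For every integer $k\geq3$ and every $\varepsilon>0$, there is a $\{1,k_i\}$-instance with all ratios in $[k,k+\varepsilon]$ in which no fPO allocation is $\gamma$-EFX for any $\gamma<2-2/k$.
\end{theorem}
\begin{proof}
Suppose that an allocation of the instance above is fPO and $\gamma$-EFX, with $\gamma<\beta$.
Apart from leader $b$, every agent for whom the items of $S_b$ are easy has a ratio below $\kappa_b$.
By Lemma~\ref{lem:order}, if leader $b$ holds a hard item, then she also holds all of $S_b$.
Her cost after removing one item of $S_b$ is then at least $\kappa_b+s_b-1$.
We show by induction on $b$ that this happens in neither group.

Suppose that leader $1$ holds a hard item.
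Since $m<2n$, some other agent holds at most one item, and that bundle costs leader $1$ at most $\kappa_1$.
But $\kappa_1\leq k+1$ gives $(1-2/k)\kappa_1\leq k-1$.
Hence $\kappa_1+s_1-1\geq\beta\kappa_1$, which contradicts $\gamma$-EFX.

Suppose next that leaders $1,\dots,b$ of a group hold no hard item.
Their bundles are disjoint subsets of $S_1\cup\dots\cup S_b$, so one of them has at most $z_b$ items.
If $b<\ell$, this bundle costs leader $b+1$ at most $z_b$.
Since $\kappa_{b+1}+s_{b+1}-1>\beta z_b$ by Lemma~\ref{lem:sequence}, leader $b+1$ cannot hold a hard item.

All $n-1$ common items are therefore held by the $n-2\ell\leq n-2$ followers.
Some follower holds two of them, and her cost after removing any one item is at least $k$.
By the previous paragraph with $b=\ell$, some leader of her group has a bundle that costs her at most $z_\ell\leq k/2$.
This contradicts $\gamma<2$.
\end{proof}

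Letting $k$ grow and using Theorem~\ref{thm:main}, we obtain the answer to our question.

\begin{corollary}
The smallest constant $\gamma$ such that every $\{1,k_i\}$-instance has a $\gamma$-EFX and fPO allocation is $\gamma=2$.
\end{corollary}

\subsection{Three Values and Unequal Weights}

Finally, we note that two natural extensions of Theorem~\ref{thm:main} are impossible.
For agents with weights $w_i>0$, an allocation is weighted $\gamma$-EFX if $c_i(X_i-e)/w_i\leq\gamma\cdot c_i(X_j)/w_j$ for all $i,j\in N$ and $e\in X_i$.
The first example below is a positive-cost analogue of the incompatibility for costs in $\{0,1,2\}$ due to Tao et al.~\cite{TWYZ}.

\begin{proposition}\label{prop:beyond}
For every $\gamma\geq1$, there are instances with two agents and three items of each of the following kinds:
\begin{enumerate}
\item an instance with three positive cost values that has no $\gamma$-EFX and fPO allocation;
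\item a weighted $\{1,k_i\}$-instance that has no weighted $\gamma$-EFX and fPO allocation.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $R>\gamma$.
For the first instance, let items $e_1,e_2,g$ cost $(1,R,R^2)$ to agent $1$ and $(R,1,R^2)$ to agent $2$.
In an fPO allocation, assume by symmetry that agent $1$ holds $g$.
She also holds $e_1$, since otherwise trading a $1/R^2$ fraction of $g$ for $e_1$ is a Pareto improvement.
Hence $c_1(X_1-e_1)\geq R^2$, while $c_1(X_2)\leq R$.

For the second instance, let $w_1=1$, $w_2=R$ and $k_1>k_2=R^2$.
One item $e$ is easy for both agents, and the other two are hard for both.
If agent $1$ holds a hard item in an fPO allocation, then she holds $e$ by Lemma~\ref{lem:order}.
In that case $c_1(X_1-e)/w_1\geq k_1$, while $c_1(X_2)/w_2\leq k_1/R$.
Otherwise agent $2$ holds both hard items.
Her weighted cost after removing one item is then at least $k_2/R=R$, while $c_2(X_1)/w_1\leq1$.
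\end{proof}

\section{Conclusion and Open Problems}

We have shown that the guarantee of Lin, Wu and Zhou~\cite{LWZ} does not require the agents to agree on the ratio between hard and easy chores, and that $2$ is the optimal constant for fPO allocations once they may disagree.
Three questions remain open.
The first is whether the allocation of Theorem~\ref{thm:main} can be found in polynomial time for any number of distinct ratios.
The second is to close the gap between $2-2/k$ and $2-1/k$ for ratios near an integer $k$.
The third is whether a constant below $2$ becomes possible for $\{1,k_i\}$-instances when fPO is weakened to PO.
Our lower bound relies on fractional trades, and the case of two types of chores~\cite{ALRS,DDI} shows that this distinction can matter.

\end{document}
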